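# Sharp relative uniform convergence of the ERM algorithm with strongly mixing observations

Claude

*Autonomous unpublished manuscript*

**Abstract** Zou, Li and Xu bounded the relative uniform deviation of empirical risks over a Hölder ball when the strong mixing coefficients decay like $\exp(-ck^\beta)$. Their bound replaces the sample size $n$ by $n^{\beta/(\beta+1)}$ and requires the risks to stay away from zero. We determine the worst-case order of this deviation, jointly in the sample size, the risk and the confidence level. The upper and lower bounds agree up to constants, except for logarithmic factors at some critical parameter values. For losses that are Lipschitz in the predicted value, the complexity term is that of $n$ independent observations for every $\beta>0$. In particular, for smoothness $p\ne d/2$ in dimension $d$, the rate at a fixed risk level is $n^{-\min\{1/2,p/d\}}$, with no logarithmic loss. We show that global covering numbers alone cannot give this rate, and we derive generalization bounds for Empirical Risk Minimization (ERM).

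**Keywords** ERM principle · Relative uniform convergence · Strong mixing · Local covering number · Lower bound

## 1 Introduction

The analysis of the ERM algorithm rests on a uniform comparison of expected and empirical risks. For independent and identically distributed (i.i.d.) samples, Vapnik (1998) gave this comparison in a relative form, in which the difference is divided by the square root of the expected risk. This form gives better guarantees for accurate predictors. It was developed further by Bartlett and Lugosi (1999) and by Giné and Koltchinskii (2006).

For dependent samples, the theory depends on the type of mixing. An absolutely regular sequence can be coupled with independent blocks, and Yu (1994) and Doukhan et al. (1995) used this to control empirical processes. Under absolute regularity, Deb and Mukherjee (2024) and Ziemann et al. (2024) identified situations in which the i.i.d. rates survive. Strong mixing is weaker and provides no such coupling. For coefficients of order $\exp(-ck^\beta)$, Modha and Masry (1996) proved a Bernstein inequality with an effective sample size $n^{(\alpha)}\asymp n^{\beta/(\beta+1)}$. Zou et al. (2009) obtained relative uniform convergence with this sample size, which also appears in the oracle inequalities of Steinwart and Christmann (2009) and Hang et al. (2016). Merlevède et al. (2009, 2011) proved much sharper inequalities for a single sum. Kengne and Wade (2024) obtained learning rates for Hölder targets, with logarithmic losses when $\beta\ge1$ and in terms of $n^{(\alpha)}$ for general $\beta$. Recently, Dedecker et al. (2026) proved a bracketing central limit theorem for $\beta=1$. It covers Hölder balls of smoothness $p>d/2$.

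In this paper we find the order of the relative deviation in the setting of Zou et al. (2009). The proof splits the input space into cells on which the hypothesis space has small entropy, and approximates each loss from below by a sum of nonnegative increments. For the lower tail of such an increment, the remainder caused by dependence is proportional to its mean. The remainders can therefore be added over the cells without paying for the number of cells.

Section 2 fixes the notation and assumptions, and Sect. 3 states the results and compares them with earlier work. The upper bound is proved in Sect. 4, the lower bound in Sect. 5, and the generalization bound in Sect. 6. Section 7 lists the remaining questions.

## 2 Preliminaries

Let $z_i=(x_i,y_i)$, $i\in\mathbb Z$, be a strictly stationary sequence in $Z=[0,1]^d\times\mathcal Y$, where $\mathcal Y$ is a measurable space. Write $Pg=\mathrm E g(z_1)$ and $P_ng=n^{-1}\sum_{i=1}^ng(z_i)$. Let $\sigma_a^b$ be the $\sigma$-algebra generated by $z_i$, $a\le i\le b$.

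**Definition 1** (Rosenblatt 1956) The strong mixing coefficients of the sequence are
$$\alpha(k)=\sup_{A\in\sigma_{-\infty}^0,\ B\in\sigma_k^\infty}|\mathrm{Prob}(A\cap B)-\mathrm{Prob}(A)\mathrm{Prob}(B)|.$$

**Assumption 1** (Modha and Masry 1996) *There are $\bar\alpha,c,\beta>0$ with $\alpha(k)\le\bar\alpha\exp(-ck^\beta)$ for all $k\ge1$.*

For a hypothesis space $\mathcal H$ and a measurable loss $\ell$, the expected and empirical risks are $\mathcal E(f)=P\ell(f,\cdot)$ and $\mathcal E_n(f)=P_n\ell(f,\cdot)$. Their minimizers over $\mathcal H$, assumed to exist when they are mentioned, are $f_{\mathcal H}$ and $f_{\mathbf z}$. We make two standing assumptions.

(i) *Hypothesis space.* $\mathcal H$ is a subset of the Hölder ball $B_R(\mathcal C^p)$ on $[0,1]^d$, where $p>0$. With $k_p=\lceil p\rceil-1$, this ball consists of the functions whose derivatives up to order $k_p$ are bounded by $R$ and whose derivatives of order $k_p$ are $(p-k_p)$-Hölder with constant $R$. We put $\gamma=d/p$.

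(ii) *Loss function.* For all $f,g\in\mathcal H$ and $z\in Z$,
$$0\le\ell(f,z)\le1,\qquad|\ell(f,z)-\ell(g,z)|\le L\|f-g\|_\infty.\tag{1}$$
Any other upper bound on the loss reduces to $1$ by scaling.

**Definition 2** The loss is *local* if $|\ell(f,z)-\ell(g,z)|\le L|f(x)-g(x)|$ for all $f,g\in\mathcal H$ and $z=(x,y)$.

With bounded outputs, the squared, absolute, Huber, hinge and logistic losses are all local.

Throughout, $C$ and $\kappa$ denote positive constants that depend only on $\bar\alpha,c,\beta,p,d,R,L$ and may change from line to line. The covering number $\mathcal N(\mathcal F,\varepsilon)$ is taken in the supremum norm, with measurable centers. The Kolmogorov–Tikhomirov estimate (van der Vaart and Wellner 1996, Theorem 2.7.1) states that
$$\ln\mathcal N(B_R(\mathcal C^p),\varepsilon)\le C\varepsilon^{-\gamma},\qquad\varepsilon>0.\tag{2}$$

We put $w(t)=[\ln(e/t)]^{1/\beta}$ for $0<t\le1$, and define expressions such as $tw(t)$ at $t=0$ by continuity. We shall use the elementary inequality
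$$t\,w(t)\le C\,t'w(t')\qquad\text{for }t,t'\in[0,1],\ t\le2t'.\tag{3}$$
It also holds with any other fixed positive power of the logarithm.

## 3 Main results

Let $n\ge3$. The complexity term at risk level $\rho$ is
$$\Phi_n(\rho)=\begin{cases}0,&p>d,\\ \sqrt{\rho\,w(\rho)\ln(e/\rho)/n},&p=d,\\ \rho^{1-d/(2p)}n^{-1/2},&d/2<p<d,\\ n^{-1/2}\ln n,&p=d/2,\\ n^{-p/d},&p<d/2.\end{cases}$$
Very high confidence levels involve a function $\Lambda$ on $[1,\infty)$ and its approximate inverse $\Lambda^*$:
$$\Lambda(u)=\begin{cases}u^{1/\beta},&\beta<1,\\u\ln(eu),&\beta=1,\\u,&\beta>1,\end{cases}\qquad\Lambda^*(x)=\begin{cases}x^\beta,&\beta<1,\\x/\ln(e+x),&\beta=1,\\x,&\beta>1.\end{cases}$$
For a local loss we set $\Gamma_n=0$. For a loss that is only known to satisfy (1), we set
$$\Gamma_n=\begin{cases}\Lambda^*(n)^{-p/d},&\gamma\ne\min\{\beta,1\},\\(\ln n)^2/n,&\gamma=\min\{\beta,1\}.\end{cases}\tag{4}$$
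Finally, let
$$\Delta_n(\rho,u)=\min\left\{\rho,\ \Phi_n(\rho)+\sqrt{\frac{\rho\,w(\rho)\,u}{n}}+\frac{\rho\,\Lambda(u)}{n}+\Gamma_n\right\}.\tag{5}$$

**Theorem 1** *Under Assumption 1, for every $u\ge1$, with probability at least $1-e^{-u}$,*
$$\mathcal E(f)-\mathcal E_n(f)\le C\,\Delta_n(\mathcal E(f),u)\qquad\text{for all }f\in\mathcal H.$$

In ratio form, the theorem reads as follows.

**Corollary 1** *Under Assumption 1, if $0<r\le1$ and $\varepsilon\ge C(\Phi_n(r)+\Gamma_n)/\sqrt r$, then*
$$\mathrm{Prob}\left\{\sup_{f\in\mathcal H:\ \mathcal E(f)\ge r}\frac{\mathcal E(f)-\mathcal E_n(f)}{\sqrt{\mathcal E(f)}}\ge\varepsilon\right\}\le3\exp\left\{-\kappa\min\left(\frac{n\varepsilon^2}{w(r)},\ \Lambda^*(n\varepsilon)\right)\right\}.\tag{6}$$

The next theorem shows that (5) has the right order.

**Theorem 2** *Let $p\notin\{d/2,d\}$. There are constants $u_0,\kappa>0$ with the following property. For all $n\ge3$, $u\ge u_0$ and $0<\rho\le1/2$, there are a sequence satisfying Assumption 1 and a loss on $\mathcal H=B_R(\mathcal C^p)$ satisfying (1) such that $\mathcal E(f)=\rho$ for every $f$ and*
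$$\mathrm{Prob}\Big\{\sup_{f\in\mathcal H}[\mathcal E(f)-\mathcal E_n(f)]\ge\kappa\,\Delta_n(\rho,u)\Big\}>e^{-u}.$$
*This holds in each of the following cases.*

(i) *The loss is required to be local, $\Gamma_n=0$, and either $\beta\ne1$ or $u\le n/\ln^2(en)$.*

(ii) *The loss need not be local, $\Gamma_n$ is given by (4), $\beta\ne1$ and $\gamma\ne\min\{\beta,1\}$.*

**Remark 1** (i) Suppose that the risks lie in a fixed interval $(r,s]$ with $r>0$, and fix the variance bound and the confidence level. Theorem 1 of Zou et al. (2009) bounds the probability in (6) by a covering number times an exponential with exponent of order $n^{(\alpha)}\varepsilon^2$. They deduce the rate $(n^{(\alpha)})^{-p/(2p+2d)}$, which becomes $(n^{(\alpha)})^{-p/(2p+d)}$ if (2) is used. For $p\ne d/2$, Corollary 1 gives $n^{-\min\{1/2,p/d\}}+\Gamma_n$. This is faster by a power of $n$, whether or not the loss is local.

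(ii) No lower bound on the risk is needed. For local losses at a fixed confidence level $u\ge u_0$, the worst-case ratio over all $f$ with $\mathcal E(f)>0$ has exact order $n^{-1/2}(\ln n)^{1/(2\beta)}$ if $p>d$, and $n^{-p/(2d)}$ if $p<d$, $p\ne d/2$. This follows by maximizing $\Delta_n(\rho,u)/\sqrt\rho$.

(iii) The term $\Phi_n$ in Theorem 2 is attained by i.i.d. observations. Thus, for local losses and noncritical $p$, dependence does not change the order of the complexity term.

**Remark 2** The closest uniform result known to us is that of Dedecker et al. (2026). It gives the order $n^{-1/2}$ at a fixed risk level when $\beta\ge1$ and $p>d/2$, so that special case of Theorem 1 is not new. For $p<d/2$, chaining their maximal inequality (3.3) gives $(n/\ln^2n)^{-p/d}$.

For $\beta<1$, the inequality of Merlevède et al. (2011) supports a union bound only over nets of logarithmic size $O(n^\beta)$, whose resolution is $n^{-\beta p/d}$. Theorem 2(ii) shows that no argument using only the global entropy bound (2) for the loss class can pass this limit, however sharp its Bernstein inequality. For local losses Theorem 1 does pass it, and it has no such term. For example, let $\beta=1/2$, $p=1$ and $d=3$. The rate stated by Zou et al. is $n^{-1/24}$, the best rate obtainable from global entropy is $n^{-1/6}$, and the exact rate for local losses is $n^{-1/3}$.

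We now turn to the ERM algorithm. Let $\delta_n=(\ln n)^{1+1/\beta}/n$ if $p=d$, let $\delta_n=n^{-1/2}\ln n$ if $p=d/2$, and let $\delta_n=n^{-p/d}$ otherwise. Put
$$D(\rho)=\Phi_n(\rho)+\sqrt{\frac{\rho\,w(\rho)u}{n}},\qquad\tau=\delta_n+\Gamma_n+\frac{u(\ln n)^{1/\beta}+\Lambda(u)}{n}.$$

**Proposition 1** *Let Assumption 1 hold and let $u\ge1$.*

(i) *With probability at least $1-e^{-u}$,*
$$\mathcal E(f_{\mathbf z})\le\mathcal E_n(f_{\mathbf z})+C\,[D(\mathcal E_n(f_{\mathbf z}))+\tau].$$

(ii) *With probability at least $1-2e^{-u}$,*
$$\mathcal E(f_{\mathbf z})-\mathcal E(f_{\mathcal H})\le C\,[D(\mathcal E(f_{\mathcal H}))+\tau].$$

**Remark 3** For a local loss, fixed $u$ and $p\ne d/2$, the excess risk is $O(n^{-\min\{1/2,p/d\}})$. If $\mathcal E(f_{\mathcal H})=0$, it improves to $O(n^{-p/d})$ for $d/2<p<d$ and to $O((\ln n)^{1/\beta}/n)$ for $p>d$.

## 4 Proof of relative uniform convergence bound

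We begin with the classical covariance inequality.

**Lemma 1** (Ibragimov and Linnik 1971, Theorem 17.2.1) *If $U$ and $W$ are bounded and measurable with respect to $\sigma_{-\infty}^0$ and $\sigma_k^\infty$ respectively, then $|\mathrm{Cov}(U,W)|\le4\alpha(k)\|U\|_\infty\|W\|_\infty$.*

Taking for $U$ the sign of $\mathrm E[W\mid\sigma_{-\infty}^0]-\mathrm EW$ gives
$$\mathrm E\big|\mathrm E[W\mid\sigma_{-\infty}^0]-\mathrm EW\big|\le4\alpha(k)\|W\|_\infty.\tag{7}$$

For a bounded measurable $h$, put $V(h)=\sum_{k\in\mathbb Z}|\mathrm{Cov}(h(z_0),h(z_k))|$. We need a tail inequality that involves only an upper bound on $h$, and not $\|h\|_\infty$. Such inequalities are well known for independent variables (see Maurer 2003), and Ziemann and Tu (2022) exploited lower tails of nonnegative sums under a different dependence condition. The Cantor-type blocks in the proof below come from Merlevède et al. (2009, 2011).

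**Lemma 2** *Let $h$ be bounded, with $Ph=0$ and $h\le b$, where $b>0$. Let $v>0$ satisfy $v\ge V(h)$. For every $u\ge1$, with probability at least $1-e^{-u}$,*
$$\sum_{t=1}^nh(z_t)\le C\sqrt{nvu}+Cb\left\{\Lambda(u)+u\,[\ln(e+b^2/v)]^{1/\beta}\right\}.$$

*Proof* By scaling we may take $b=1$. Put $a=\ln(e+1/v)$, and let $s\ge0$ be the integer with $u\le2^s<2u$.

*Step 1: a periodic set of indices.* For an integer $m\ge1$ and $0\le k\le s$, let $q_k$ be the least positive integer with
$$4\bar\alpha\exp(-cq_k^\beta)\le vm^{-2}\exp(-2^{k+2}).\tag{8}$$
Then $q_k\le C(2^k+a+\ln m)^{1/\beta}$. Since $\sum_{k=0}^s2^{k(1/\beta-1)}\le C\Lambda(u)/u$, we have
$$\sum_{k=0}^s2^{-k}q_k\le C\big[\Lambda(u)/u+a^{1/\beta}+(\ln m)^{1/\beta}\big].$$
For a large enough constant $C_1$, the right side is at most $m$ whenever $m\ge m_0:=C_1[\Lambda(u)/u+a^{1/\beta}]$. Fix
$$m=\big\lceil\max\{m_0,\sqrt{nv/u}\}\big\rceil.$$

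Define $A_0=\{1,\dots,m\}$, $t_k=\max A_k$ and $A_{k+1}=A_k\cup(A_k+t_k+q_k)$. Then $|A_k|=2^km$ and $t_{k+1}=2t_k+q_k$. Hence
$$T:=t_s+q_s\le2^s\Big(m+\sum_{k=0}^s2^{-k}q_k\Big)\le2^{s+1}m.$$
The periodic set $A=A_s+T\mathbb Z$ therefore has density $\theta=2^sm/T\ge1/2$.

*Step 2: one period.* For a finite set $I\subset\mathbb Z$, put $S_I=\sum_{t\in I}h(z_t)$ and $G_I=\exp(S_I/m)$. We have
$$\mathrm ES_I^2\le|I|v,\qquad\mathrm EG_I\ge1,\qquad0<G_I\le e^{|I|/m}.$$
We claim that every nonempty subset $I$ of a translate of $A_k$, $k\le s$, satisfies
$$\ln\mathrm EG_I\le(2|I|-1)\,vm^{-2}.\tag{9}$$
For $k=0$, this follows from $e^x\le1+x+x^2$ for $x\le1$. A subset $I$ of a translate of $A_{k+1}$ splits into parts $I'$ and $I''$ that lie in translates of $A_k$ at distance more than $q_k$. If one part is empty, the induction hypothesis applies directly. Otherwise Lemma 1 and (8) give
$$\mathrm EG_I\le\mathrm EG_{I'}\,\mathrm EG_{I''}+vm^{-2}.$$
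The product is at least $1$, so $\ln\mathrm EG_I\le\ln\mathrm EG_{I'}+\ln\mathrm EG_{I''}+vm^{-2}$. This proves (9).

*Step 3: all periods.* Fix $j$ and let $E_j=(A+j)\cap\{1,\dots,n\}$. Suppose that $E_j$ is nonempty, and list its nonempty intersections with the sets $A_s+j+iT$, $i\in\mathbb Z$, as $I_1<\dots<I_N$. Let $M_1=\mathrm EG_{I_1}$ and, for $i\ge2$,
$$M_i=\mathrm E\big[G_{I_i}\mid\sigma_{-\infty}^{\max I_{i-1}}\big].$$
The product $\prod_iG_{I_i}/M_i$ has mean $1$. Thus, with probability at least $1-e^{-3u}$,
$$S_{E_j}/m\le3u+\sum_i\ln M_i\le3u+\sum_i\ln\mathrm EG_{I_i}+\sum_i|M_i-\mathrm EG_{I_i}|.$$
By (7) and (8), each term of the last sum has mean at most $vm^{-2}e^{-3u}$. That sum is therefore at most $Nvm^{-2}$ with probability at least $1-e^{-3u}$. Together with (9), this yields
$$\mathrm{Prob}\{S_{E_j}>x_0\}\le2e^{-3u}\le e^{-2u},\qquad x_0=3um+2nv/m.$$
The same bound is trivial when $E_j$ is empty.

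*Step 4: averaging over shifts.* Let $S=\sum_{t=1}^nh(z_t)$. Then $\theta S=T^{-1}\sum_{j=1}^TS_{E_j}$. By convexity and the Cauchy–Schwarz inequality,
$$\mathrm E(\theta S-x_0)_+\le\max_j\,(\mathrm ES_{E_j}^2)^{1/2}\,\mathrm{Prob}\{S_{E_j}>x_0\}^{1/2}\le\sqrt{nv}\,e^{-u}.$$
Hence $S\le2(x_0+\sqrt{nv})$ with probability at least $1-e^{-u}$. The choice of $m$ gives $x_0\le5\sqrt{nvu}+3u(m_0+1)$, and the lemma follows. □

Let $\varphi\ge0$ be bounded. Apply Lemma 2 with $h=P\varphi-\varphi$, $b=P\varphi$ and $v=V(\varphi)+(P\varphi)^2$. For $K\ge1$, with probability at least $1-e^{-K}$,
$$P\varphi-P_n\varphi\le C\sqrt{\frac{[V(\varphi)+(P\varphi)^2]K}{n}}+C\,P\varphi\,\frac{\Lambda(K)}{n}.\tag{10}$$
If $P\varphi=0$, this is trivial.

The next lemma adds the variance terms over a partition. It uses a random-sign device that can be found in Rio (2017, Chap. 1).

**Lemma 3** *Let $0\le\varphi\le a$ with $a>0$, put $\mu=P\varphi$, and let $\Pi$ be a finite measurable partition of $Z$. With $\varphi_B=\varphi\mathbf 1_B$,*
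$$\sum_{B\in\Pi}\big[V(\varphi_B)+(P\varphi_B)^2\big]\le C\,a\mu\,w(\mu/a).$$

*Proof* We may assume $\mu>0$. Put $c_k(B)=\mathrm{Cov}(\varphi_B(z_0),\varphi_B(z_k))$. Both $\sum_B\mathrm E[\varphi_B(z_0)\varphi_B(z_k)]$ and $\sum_B(P\varphi_B)^2$ are at most $a\mu$. Hence $\sum_B|c_k(B)|\le2a\mu$.

For $k\ge1$, let $s_B$ be the sign of $c_k(B)$, and let $\epsilon_B$ be independent uniform signs. The cells are disjoint, so Lemma 1 gives
$$\sum_B|c_k(B)|=\mathrm E_\epsilon\,\mathrm{Cov}\Big(\sum_B\epsilon_Bs_B\varphi_B(z_0),\ \sum_B\epsilon_B\varphi_B(z_k)\Big)\le4a^2\alpha(k).$$

Use the first bound for $0\le k\le k_0=\lceil(2/c)^{1/\beta}w(\mu/a)\rceil$. For $k>k_0$, use the second bound and $\alpha(k)\le\bar\alpha(\mu/a)e^{-ck^\beta/2}$. Since $c_{-k}(B)=c_k(B)$, summing over $k$ proves the lemma. □

We can now prove a general bound in terms of covering numbers on cells. Chaining with brackets is classical (Ossiander 1987). Cellwise sums over nested partitions are used for Wasserstein distances, for example by Fournier and Guillin (2015).

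**Theorem 3** *Let Assumption 1 hold, and let $\mathcal G$ be a class of measurable functions from $Z$ to $[0,1]$. Let $\Pi_1,\Pi_2,\dots$ be finite measurable partitions, each refining the previous one, and put $m_j=|\Pi_j|$. Suppose that $\mathcal N(\mathcal G|_B,2^{-j})\le N_j$ for all $B\in\Pi_j$. For $u\ge1$, set $N_0=1$ and*
$$K_j=u+j+\ln(m_jN_jN_{j-1}).$$
*To each $g\in\mathcal G$ one can attach numbers $\mu_j\in[0,2^{-j}]$ with $\sum_j\mu_j\le Pg$ such that, with probability at least $1-e^{-u}$, for all $g\in\mathcal G$ and all $J\ge1$,*
$$Pg-P_ng\le C\left\{2^{-J}+\sum_{j=1}^J\sigma_j\sqrt{\frac{m_jK_j}{n}}+\sum_{j=1}^J\frac{\mu_j\Lambda(K_j)}{n}\right\},\tag{11}$$
*where $\sigma_j^2=2^{-j}\mu_jw(2^j\mu_j)$.*

*Proof* Fix a cover on every cell. Choosing a center cell by cell gives a function $\pi_jg$ with $|\pi_jg-g|\le2^{-j}$. Put $g_0=0$ and $g_j=(\pi_jg-3\cdot2^{-j})_+$ for $j\ge1$. For all $j\ge0$,
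$$(g-4\cdot2^{-j})_+\le g_j\le(g-2\cdot2^{-j})_+.$$
Consequently, $\varphi_j=g_j-g_{j-1}$ satisfies $0\le\varphi_j\le6\cdot2^{-j}$, and $0\le g-g_J\le4\cdot2^{-J}$. The numbers $\mu_j=P\varphi_j/6$ lie in $[0,2^{-j}]$, and their sum is at most $Pg$.

The partitions are nested, so at most $m_jN_jN_{j-1}$ functions $\varphi_j\mathbf 1_B$ arise as $g\in\mathcal G$ and $B\in\Pi_j$ vary. Apply (10) with $K=K_j$ to each of them. The total failure probability is at most $\sum_{j\ge1}e^{-u-j}<e^{-u}$.

On the remaining event, sum (10) over $B\in\Pi_j$. The Cauchy–Schwarz inequality and Lemma 3 with $a=6\cdot2^{-j}$ give
$$P\varphi_j-P_n\varphi_j\le C\sigma_j\sqrt{m_jK_j/n}+C\mu_j\Lambda(K_j)/n.$$
Summing over $j\le J$ proves (11). □

From now on $\mathcal G=\{\ell(f,\cdot):f\in\mathcal H\}$.

**Lemma 4** *Let the loss be local, and let $Q\subset[0,1]^d$ be a dyadic cube of volume $1/m$. Then, for $j\ge1$,*
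$$\ln\mathcal N(\mathcal G|_{Q\times\mathcal Y},2^{-j})\le C(j+2^{j\gamma}/m).$$
*For $Q=[0,1]^d$, this holds for every loss satisfying (1).*

*Proof* Let $h=m^{-1/d}$ and $\varepsilon=2^{-j}/(4L)$. Let $T_f$ be the Taylor polynomial of $f$ of degree $k_p$ at the lower corner $x_0$ of $Q$. These polynomials have a fixed number of bounded coefficients, so they have an $\varepsilon$-cover of logarithmic size at most $Cj$.

The functions $t\mapsto h^{-p}(f-T_f)(x_0+ht)$ belong to a fixed Hölder ball on $[0,1]^d$. By (2), the remainders $f-T_f$ have an $\varepsilon$-cover on $Q$ of logarithmic size at most $C(\varepsilon h^{-p})^{-\gamma}\le C2^{j\gamma}/m$.

Thus $\mathcal H$ splits into the stated number of classes, each of diameter at most $4\varepsilon$ on $Q$. The losses of one representative from each class form the required cover. □

*Proof of Theorem 1* Write $\rho=\mathcal E(f)$. The bound $\mathcal E(f)-\mathcal E_n(f)\le\rho$ always holds, and $\Delta_n(\rho,u)=\rho$ when $\rho<1/n$. We may therefore assume $\rho\ge1/n$. Terms of order $1/n$ are then absorbed by $\sqrt{\rho w(\rho)u/n}$. Steps 1–3 treat local losses.

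*Step 1: choice of the partitions.* Let $M_j=\max\{1,2^{j\gamma}/(u+j)\}$. The sequence $\ln M_j$ is convex, nonnegative and zero at $j=0$, so it is nondecreasing. Let $m_j$ be the largest power of $2^d$ not exceeding $M_j$. Let $\Pi_j$ consist of the sets $Q\times\mathcal Y$, where $Q$ runs over the dyadic cubes of volume $1/m_j$.

These partitions are nested. Lemma 4 allows us to take $\ln N_j\le C(u+j)$, and hence
$$K_j\le C(u+j),\qquad m_jK_j\le C(u+2^{j\gamma}).\tag{12}$$
We use (11) with $J=\lceil\gamma^{-1}\log_2n\rceil$ if $\gamma\ge2$, so that $2^{-J}\le\Phi_n(\rho)$. If $\gamma<2$, we let $J\to\infty$.

*Step 2: the first sum.* Put $\Sigma(\zeta)=\sum_{j\le J}2^{j\zeta/2}\sigma_j$. By (12), the first sum in (11) is at most
$$Cn^{-1/2}\big[\sqrt u\,\Sigma(0)+\Sigma(\gamma)\big].$$
Let $j_0=\lfloor\log_2(1/\rho)\rfloor$. Since $\mu_j\le\min\{\rho,2^{-j}\}$, inequality (3) gives $\sigma_j\le C2^{-j}$ for all $j$, and
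$$\sigma_j^2\le C2^{-j}\rho\,(1+j_0-j)^{1/\beta}\qquad(j\le j_0).$$
For $0\le\zeta<2$, it follows that
$$\Sigma(\zeta)\le C\sqrt\rho\sum_{j\le j_0}2^{j(\zeta-1)/2}(1+j_0-j)^{1/(2\beta)}+C\rho^{1-\zeta/2}.$$
This is at most $C\sqrt{\rho w(\rho)}$ if $\zeta<1$, and at most $C\rho^{1-\zeta/2}$ if $1<\zeta<2$.

For $\zeta=1$ and $1\le j\le j_0$, put $\mu_j'=\max\{\mu_j,\rho/j_0\}$. Then $\rho^2\le\mu'_j\le\rho$ and $\sum_{j\le j_0}\mu_j'\le2\rho$. By (3), $2^j\sigma_j^2\le C\mu_j'w(\rho)$. The Cauchy–Schwarz inequality now gives
$$\Sigma(1)\le C\sqrt{j_0\rho w(\rho)}+C\sqrt\rho.$$

Finally, $\sigma_j\le C2^{-j}$ gives $\Sigma(\gamma)\le C\ln n$ if $\gamma=2$, and $\Sigma(\gamma)\le Cn^{1/2-1/\gamma}$ if $\gamma>2$. In every case the first sum is at most $C[\Phi_n(\rho)+\sqrt{\rho w(\rho)u/n}]$.

*Step 3: the second sum.* The function $\Lambda$ is increasing and satisfies $\Lambda(2x)\le C\Lambda(x)$. By (12),
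$$\sum_j\mu_j\Lambda(K_j)\le C\rho\Lambda(u)+C\sum_j2^{-j}\Lambda(j)\le C\rho\Lambda(u)+C.$$
This proves the theorem for local losses.

*Step 4: general losses.* Take $m_j=1$ for all $j$, so that $K_j\le C(u+2^{j\gamma})$, and take $J=\lceil\gamma^{-1}\log_2\Lambda^*(n)\rceil$. Then $2^{-J}\le C\Gamma_n$. Step 2 still applies, because $J\le\lceil\gamma^{-1}\log_2n\rceil$. The second sum in (11) is at most
$$\frac{C\rho\Lambda(u)}{n}+\frac Cn\sum_{j\le J}2^{-j}\Lambda(2^{j\gamma}).$$
If $\gamma<\min\{\beta,1\}$, the last sum is bounded. If $\gamma=\min\{\beta,1\}$, it is at most $CJ^2$. If $\gamma>\min\{\beta,1\}$, its terms grow geometrically, so it is at most $C2^{-J}\Lambda(2^{J\gamma})\le Cn2^{-J}$. Its contribution is therefore at most $C(1/n+\Gamma_n)$. □

*Proof of Corollary 1* Let $u=\kappa\min\{n\varepsilon^2/w(r),\Lambda^*(n\varepsilon)\}$, with $\kappa\le1/e$. If $u<1$, the claim is trivial. Otherwise $\Lambda(u)\le\kappa n\varepsilon$. The functions $w(\rho)$ and $\Phi_n(\rho)/\sqrt\rho$ are nonincreasing. On the event of Theorem 1, the supremum in (6) is therefore at most a constant times
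$$(\Phi_n(r)+\Gamma_n)/\sqrt r+(\sqrt\kappa+\kappa)\varepsilon.$$
The supremum is thus less than $\varepsilon$ when $\kappa$ is small and the constant in the condition on $\varepsilon$ is large. □

## 5 Proof of lower bound

*Proof of Theorem 2* It suffices to produce, for each of the four summands $X$ in (5), an example with deviation at least $\kappa\min\{\rho,X\}$ on an event of probability greater than $e^{-u}$. We take $u_0$ large enough for all the steps below.

*Step 1: the term $\Phi_n$.* We use the classical bump construction. Divide $[0,1]^d$ into $m=k^d$ equal cubes with centers $\xi_1,\dots,\xi_m$, and place a rescaled smooth bump in each cube. This gives a constant $\kappa_0>0$ such that, for every choice of signs, some $f\in B_R(\mathcal C^p)$ satisfies
$$Lf(\xi_i)=\pm\kappa_0m^{-1/\gamma},\qquad i=1,\dots,m.\tag{13}$$
Put $a_m=\min\{\rho,\kappa_0m^{-1/\gamma}\}$.

Let the observations be i.i.d., with $x_t$ uniform on the centers and $y_t$ an independent uniform sign. The loss
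$$\ell(f,z)=\rho+y\max\{-\rho,\min\{\rho,Lf(x)\}\}$$
is local, takes values in $[0,1]$, and gives every $f$ the risk $\rho$. By (13), the largest deviation is at least $a_mW/n$, where
$$W=\sum_{i=1}^m|W_i|,\qquad W_i=\sum_{t=1}^ny_t\mathbf 1\{x_t=\xi_i\}.$$

With $\nu=n/m$, we have $\mathrm EW_i^2=\nu$ and $\mathrm EW_i^4\le\nu+3\nu^2$. Hölder's inequality gives $\mathrm E|W_i|\ge\nu/\sqrt{1+3\nu}$. Hence
$$\mathrm EW\ge\tfrac12\min\{n,\sqrt{mn}\},\qquad\text{while}\qquad\mathrm EW^2\le\min\{n^2,mn\}.$$
By the Paley–Zygmund inequality, the deviation is at least $\frac14a_m\min\{1,\sqrt{m/n}\}$ with probability at least $1/16$.

The choice $m\asymp\rho^{-\gamma}$ gives $\kappa\min\{\rho,\rho^{1-\gamma/2}n^{-1/2}\}$. The choice $m\asymp n$ gives $\kappa\min\{\rho,n^{-1/\gamma}\}$. This covers $\Phi_n$, and also $\Gamma_n$ when $\beta>1$.

*Step 2: the term $\sqrt{\rho w(\rho)u/n}$.* Let $k$ be the least positive integer with $\bar\alpha e^{-ck^\beta}<\rho$. Then $k\ge\kappa w(\rho)$. Let $b_t$ be i.i.d. Bernoulli variables with parameter $\pi$, where $1-(1-\pi)^k=\rho$. We have $\pi\le1/2$ and $\rho\le k\pi\le2\rho$. Set
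$$x_t=0,\qquad y_t=\max\{b_{t-k+1},\dots,b_t\},\qquad\ell(f,z)=y.$$

For $j\ge k$ we have $\alpha(j)=0$. Replacing all $b_t$ with $t\le0$ by zero makes $(y_t)_{t\ge1}$ independent of the past, and changes it only on the event $\{y_0=1\}$. Hence $\alpha(j)\le\rho\le\bar\alpha e^{-cj^\beta}$ for $1\le j<k$, and Assumption 1 holds.

Let $\delta=\min\{1,\sqrt{uk/(8n\rho)}\}$. Let $\mathbb P$ be the law of the $n+k-1$ Bernoulli variables that determine the sample. Let $\mathbb Q$ be their law when $\pi$ is replaced by $(1-\delta)\pi$. Then
$$\mathrm E_{\mathbb P}\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2=\Big(1+\frac{\delta^2\pi}{1-\pi}\Big)^{n+k-1}\le e^{u/2+2}.$$
Under $\mathbb Q$, the mean of $y_t$ is smaller than $\rho$ by at least $k\delta\pi(1-\pi)^{k-1}\ge\delta\rho/2$, and the variance of the sample mean is at most $2k\rho/n$.

Consider the event $E=\{n^{-1}\sum_{t=1}^ny_t\le\rho-\delta\rho/4\}$. If $\delta=1$, then $\mathbb Q(E)=1$. Otherwise Chebyshev's inequality gives $\mathbb Q(E)\ge1-256/u\ge1/2$. By the Cauchy–Schwarz inequality,
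$$\mathbb P(E)\ge\tfrac14e^{-u/2-2}>e^{-u}.$$
On $E$, the deviation is at least $\delta\rho/4\ge\kappa\min\{\rho,\sqrt{\rho w(\rho)u/n}\}$.

If $\beta>1$, or if $\beta=1$ and $u\le n/\ln^2(en)$, then $\min\{1,\Lambda(u)/n\}\le\sqrt{u/n}$. In these cases the present example also covers the third summand, and the proof is complete. From now on $\beta<1$.

*Step 3: an auxiliary sequence.* Let $A$ be a large constant and put $\lambda_i=\exp(-Ai^\beta)$. Declare each finite nonempty interval $I\subset\mathbb Z$ active with probability $\lambda_{|I|}$, independently of the others. Let $\chi_t=1$ if no active interval contains $t$, and $\chi_t=0$ otherwise. This sequence is stationary. For large $A$ we have $\lambda_i\le1/2$ and
$$\theta:=\mathrm E\chi_0\ge1-\sum_{i\ge1}i\lambda_i\ge1/2.$$

Let $j\ge1$. Let $F$ and $G$ be functions of $(\chi_t)_{t\le0}$ and $(\chi_t)_{t\ge j}$ respectively, both of unit $L^2$ norm. Write $F^{I,1}$ and $F^{I,0}$ for the values of $F$ when $I$ is forced to be active or inactive, and put $\partial_IF=F^{I,1}-F^{I,0}$.

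Reveal the intervals one at a time. The martingale difference of $F$ at $I$ is the centered indicator that $I$ is active, multiplied by a conditional expectation of $\partial_IF$. The same holds for $G$. By orthogonality of martingale differences,
$$|\mathrm{Cov}(F,G)|\le\sum_I\lambda_{|I|}\|\partial_IF\|_2\|\partial_IG\|_2.$$
Only the intervals $I=[1-a,j+b-1]$ with $a,b\ge1$ contribute.

Activating such an interval has the same effect on $F$ as activating $[1-a,0]$. Therefore
$$\mathrm E(F^{I,1})^2=\mathrm E\big[F^2\mid[1-a,0]\text{ is active}\big]\le1/\lambda_a.$$
Also $\mathrm E(F^{I,0})^2\le2$. Thus $\|\partial_IF\|_2\le2\lambda_a^{-1/2}$, and likewise $\|\partial_IG\|_2\le2\lambda_b^{-1/2}$. By concavity, $(a^\beta+b^\beta)/2\le2^{-\beta}|I|^\beta$. For large enough $A$, we conclude that for all $j\ge1$
$$|\mathrm{Cov}(F,G)|\le4\sum_{i>j}i\exp\{-A(1-2^{-\beta})i^\beta\}\le\bar\alpha e^{-cj^\beta}.\tag{14}$$

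Inequality (14) bounds the maximal correlation between the past and the future, which in turn bounds $\alpha(j)$. By the Csáki–Fischer theorem (Bradley 2005, Theorem 5.1), if the pairs $(U_i,W_i)$ are independent, the maximal correlation between $(U_i)_i$ and $(W_i)_i$ is the supremum of the maximal correlations of the pairs. Hence any finite number of independent copies of $(\chi_t)$ jointly satisfies Assumption 1.

*Step 4: the term $\rho\Lambda(u)/n$.* Set $x_t=0$, $y_t=\rho\chi_t/\theta$ and $\ell(f,z)=y$. Let $k=\min\{n,\lfloor(u/(2A))^{1/\beta}\rfloor\}$, so that $k\ge\kappa\min\{n,\Lambda(u)\}$.

The interval $[1,k]$ is active with probability at least $e^{-u/2}$, independently of $(\chi_t)_{t>k}$. By Lemma 1 and Chebyshev's inequality, there is a constant $C_2$ such that
$$\sum_{k<t\le n}\chi_t\le\theta(n-k)+C_2\sqrt n$$
with probability at least $1/2$. Thus the deviation is at least $\rho(k-2C_2\sqrt n)/n$ with probability at least $\frac12e^{-u/2}>e^{-u}$.

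If $k\ge4C_2\sqrt n$, this is the required bound. Otherwise $\min\{\rho,\rho\Lambda(u)/n\}\le C\rho/\sqrt n$, and Step 2 suffices.

*Step 5: the term $\Gamma_n$ in case (ii).* Let $N=\lceil1/\lambda_n\rceil$. Let $x_t=0$, and let $y_t=(\chi_t^{(1)},\dots,\chi_t^{(N)})$ consist of independent copies. Choose $m\asymp n^\beta$ in (13) with $2^m\ge N$. This gives $f_1,\dots,f_N\in\mathcal H$ with $L\|f_i-f_{i'}\|_\infty\ge2a_m$ for $i\ne i'$. Define
$$\ell(f,z)=\rho+\sum_{i=1}^N\big(a_m-L\|f-f_i\|_\infty\big)_+\,(y^{(i)}-\theta).$$

At most one summand is nonzero, so $0\le\ell\le1$, and every risk equals $\rho$. Each summand is $L$-Lipschitz in $f$. If $f$ and $g$ have nonzero summands with different indices $i$ and $i'$, then
$$|\ell(f,z)-\ell(g,z)|\le2a_m-L\|f-f_i\|_\infty-L\|g-f_{i'}\|_\infty\le L\|f-g\|_\infty.$$
Hence (1) holds.

With probability at least $1-1/e$, the interval $[1,n]$ is active in some copy $i$. For that index,
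$$\mathcal E(f_i)-\mathcal E_n(f_i)=\theta a_m\ge\kappa\min\{\rho,n^{-\beta p/d}\}.$$
The losses in Steps 1, 2 and 4 are local, so both cases are proved. □

## 6 Proof of generalization bound

*Proof of Proposition 1* We use two properties of $D$. First, (3) gives
$$D(\rho)\le CD(\rho')\qquad\text{for }\rho,\rho'\in[0,1],\ \rho\le2\rho'.\tag{15}$$
Second, for every $\epsilon>0$ there is a constant $C_\epsilon$ such that
$$D(\rho)\le\epsilon\rho+C_\epsilon\tau.\tag{16}$$
Indeed, (3) gives $\rho w(\rho)\le C(\rho+1/n)(\ln n)^{1/\beta}$, so the arithmetic–geometric mean inequality handles the square-root term. The same argument handles $\Phi_n$ when $\gamma=1$. For $1<\gamma<2$, apply Young's inequality to $\Phi_n(\rho)=\rho^{1-\gamma/2}\delta_n^{\gamma/2}$. In the other cases $\Phi_n\le\delta_n$.

(i) Put $\rho=\mathcal E(f_{\mathbf z})$ and $\hat\rho=\mathcal E_n(f_{\mathbf z})$. On the event of Theorem 1,
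$$\rho-\hat\rho\le C[D(\rho)+\tau].\tag{17}$$
If $\rho\le2\hat\rho$, the claim follows from (15). Otherwise the left side of (17) exceeds $\rho/2$, and (16) gives $\rho\le C\tau$.

(ii) Put $\rho_*=\mathcal E(f_{\mathcal H})$ and $h=\ell(f_{\mathcal H},\cdot)-\rho_*$. Lemma 3 with a single cell gives $V(h)\le C\rho_*w(\rho_*)$. Apply Lemma 2 with $b=1$ and $v=V(h)+1/n$. With probability at least $1-e^{-u}$,
$$\hat\rho\le\mathcal E_n(f_{\mathcal H})\le\rho_*+C[D(\rho_*)+\tau].$$
Combine this with (17). Since $\rho_*\le\rho$, inequality (15) yields $\rho-\rho_*\le C[D(\rho)+\tau]$. If $\rho\le2\rho_*$, we conclude by (15). Otherwise (16) again gives $\rho\le C\tau$. □

## 7 Conclusions

We have determined the worst-case relative uniform deviation over Hölder balls under exponential strong mixing, at every risk level and without an effective sample size. For local losses, dependence enters only through the factor $w(\rho)$ and the high-confidence term $\rho\Lambda(u)/n$. For losses that are Lipschitz only in the supremum norm, the further term $n^{-\beta p/d}$ is unavoidable when $\beta<1$.

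Theorem 1 holds for all parameter values, but the lower bounds proved here leave logarithmic gaps at some critical ones. These are $p\in\{d/2,d\}$ and $\beta=1$ with $u>n/\ln^2(en)$, and for nonlocal losses also $\beta=1$ and $d/p=\min\{\beta,1\}$. We have not optimized the constants. It would be useful to close these gaps and to find other hypothesis spaces for which Theorem 3 is sharp.
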